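\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{\bf The Exact Minimax Risk in the Heteroscedastic Huber Model with a Vanishing Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
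Enveloped Huber regression (EHR) reduces the asymptotic variance of Huber regression, also under heteroscedastic errors. The scale functions used to demonstrate this gain pass through zero. We show that in such models the root-$n$ rate itself can be improved, and we determine by how much. Let the number $p\ge2$ of predictors be fixed, with a smooth, positive and light-tailed density, and let the noise be symmetric and unimodal with finite Fisher information for location and scale. Suppose that the unknown scale function has H\"older smoothness $s>1$ and crosses zero transversally, along a hypersurface on which the regressors have full rank. Then the optimal estimation error has order $\log n/n$, against $O_p(1/n)$ for a known scale function. The local minimax squared error is asymptotic to $\{\gamma\log n/n\}^2$ times the risk of the Pitman estimator for a Brownian field, where $\gamma=(p-1)/(s+p-1)$. Smoothness thus changes the constant and not the rate. One estimator attains the bound without knowing the error or predictor distribution. An envelope of known dimension and unknown orientation does not lower the bound.

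\vskip10pt
\noindent{\bf Keywords:} Envelope model; Heteroscedasticity; Huber regression; Minimax lower bound; Non-regular estimation
\end{abstract}

\section{Introduction}
Envelope methods gain efficiency by linking the regression coefficients to a reducing subspace of a covariance matrix. They were developed for responses by Cook, Li and Chiaromonte (2010) and for predictors by Cook, Helland and Su (2013). Zhou, Cook and Zou (2020), hereafter ZCZ, combined the predictor envelope with the loss of Huber (1964). Their EHR estimator is asymptotically normal, its variance is no larger than that of Huber regression, and its theory allows errors of the form $\sigma(\bx)e$. Their heteroscedastic experiments use $\sigma(\bx)=x_1+x_{12}$ and $\sigma(\bx)=x_1x_{12}$. Both functions have zeros, so some observations are nearly free of noise.

When $\sigma$ is bounded away from zero, estimating it costs nothing to first order (Carroll, 1982; Robinson, 1987). Less is known when it vanishes. The closest work is that of Baby, Das, Nagaraj and Netrapalli (2023). For normal data and a linear scale function they obtained the minimax squared error $1/n+p^2/n^2$ up to logarithmic factors, the second term coming from directions within the hyperplane $\{\sigma=0\}$. Their method estimates the parameters of $\sigma$, and their lower bound holds with $\sigma$ known, so it does not detect any cost of not knowing it. Sarantsev (2026) obtained limits faster than root-$n$ for weighted least squares with observed variances. Compton and Schramm (2026) studied unknown variances that are unrelated to the predictors. For location models, Compton and Valiant (2025) attained two-point testing rates up to logarithmic factors under shape constraints; see also Wang and Gao (2026). We know of no earlier sharp rate, limit experiment or constant for a nonparametric scale function with zeros.

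In this paper we ask how far the results of ZCZ can be improved when $\sigma$ is smooth, unknown and crosses zero transversally. We keep $p\ge2$ fixed and take $e$ symmetric and unimodal; conditions (i)--(iii) of Section 4 give the details. No moment of $e$ is needed. If $\sigma$ has smoothness $s>1$ and the regressors have full rank on its zero set, the optimal error is asymptotically
\[
\frac{p-1}{s+p-1}\cdot\frac{\log n}{n}\cdot\Xi ,
\]
where $\Xi$ is the Pitman estimator for an explicit Brownian field. We construct an estimator with this limit and prove that no estimator has a smaller local minimax squared error. Three consequences follow. Not knowing $\sigma$ costs a factor $\log n$ compared with the $1/n$ rate available when it is known, however large the finite smoothness $s$ is. Not knowing the error density costs nothing. An unknown envelope, which improves the constant at the root-$n$ scale, gives no first-order gain at the optimal scale.

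Several ingredients are classical. Our initial estimator is the mode regression of Lee (1989), and our final one is a quasi-posterior mean in the sense of Chernozhukov and Hong (2003). The rate $n^{-s/(s+p-1)}$ for locating a hypersurface, and priors built from bumps, are familiar from boundary estimation (Korostelev and Tsybakov, 1993). The passage from a limiting likelihood ratio to a risk bound follows Ibragimov and Has'minskii (1981). The main new step is to identify that limit after the unknown zero set has been integrated out.

Section 2 describes the model and Section 3 the estimator. Section 4 states the upper and lower bounds, and Section 5 applies them to examples, including the designs of ZCZ. All proofs are in the Appendix.

\section{The Model}
\subsection{Notation}
Throughout, $L=\log n$, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line. Euclidean and operator norms are written $\|\cdot\|$, and $\bP_E$ is the projection onto a subspace $E$. The $C^s$ norm of a function is the sum of the supremum norms of its derivatives of order less than $s$ and the H\"older seminorms, of exponent $s+1-\lceil s\rceil$, of the highest of them. For finite measures, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The affinity of two probability measures is $\int\sqrt{dP\,dQ}=1-H^2(P,Q)/2$. We put
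\begin{equation}\label{rate}
\gamma=\frac{p-1}{s+p-1},\qquad \delta=\frac{\gamma\log n}{n}.
\end{equation}

\subsection{Heteroscedastic Huber regression}
We observe $n$ independent copies of $(\bx,y)\in\real^p\times\real$, where
\begin{equation}\label{model}
y=\theta^\T\bw+\epsilon,\qquad \epsilon=\sigma(\bx)e,\qquad \bw=\bw(\bx)=(1,\bx^\T G)^\T\in\real^d .
\end{equation}
The noise $e$ is independent of $\bx$, and $G$ is a known $p\times(d-1)$ matrix. The choice $G=\bI_p$ gives the full regression, with $\theta=(\mu,\beta^\T)^\T$, and $d=1$ gives a location model. Since $e$ will be symmetric, $\ev[\psi(\epsilon)|\bx]=0$ for every Huber score $\psi$. Thus \eqref{model} is the model in Remark 2 of ZCZ.

The envelope is the smallest reducing subspace of $\Sigma_x=\mathrm{var}(\bx)$ that contains $\beta$. We write $u$ for its dimension and $\Gamma$ for a basis. A known envelope corresponds to $G=\Gamma$. EHR takes $u$ as given and estimates the subspace.

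\subsection{A scale function with zeros}
The following heuristic explains \eqref{rate}; the proofs do not rely on it. The data locate the zero set of $\sigma$ only to within about $\lambda=n^{-s/(s+p-1)}$. In a strip of that width, the scale of an observation behaves like an unobserved uniform variable on $[-\lambda,\lambda]$. If $e$ has density $g$, the error density in the strip is then about $g(0)\lambda^{-1}\log(\lambda/|t|)$ near $t=0$. A shift of size $\alpha$ in this logarithmic peak gives a squared Hellinger distance of order $\alpha/\{\lambda\log(\lambda/\alpha)\}$. The strip holds about $n\lambda$ observations, so the shift becomes visible when $\alpha\approx\log(n\lambda)/n=\delta$.

\section{Estimation}
The estimator has three steps. It uses $s$ and a compact set $\Theta$ containing $\theta$.

\emph{Step 1: an initial estimator.} Let $\check\theta$ maximize
\[
\#\{i\le n:\ |y_i-\vartheta^\T\bw_i|\le L^4/n\}\quad\text{over }\vartheta\in\Theta .
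\]

\emph{Step 2: a strip around the zero set.} Put
\[
m=\lfloor n/L\rfloor,\quad b=(L^5/n)^{1/(s+p-1)},\quad \lambda=b^s,\quad R=(\log L)^{1/3},\quad \BB=\{\|\bx\|\le R\}.
\]
A \emph{tube} with center $\bx_0\in\BB$ is a set
\[
\cT=\{\bx_0+v:\ \|v_{-k}\|_\infty\le b,\ |v_k-Q(v_{-k})|\le\lambda\}.
\]
Here $1\le k\le p$, the vector $v_{-k}$ omits coordinate $k$, and $Q$ is a polynomial of degree less than $s$ with $Q(0)=0$ and coefficients in $[-L,L]$. Consider the observations with $i\le m$ and $\bx_i\in\cT$. The tube is \emph{accepted} if there is at least one of them and, for some $\vartheta\in\real^d$, at least half of them satisfy $|y_i-\vartheta^\T\bw_i|\le L\lambda$. Let $\hat S$ be the set of centers of accepted tubes. It is semialgebraic, hence measurable.

\emph{Step 3: a logarithmic loss.} Define
\begin{equation}\label{crit}
M_n(\vartheta)=\frac1{2\gamma L}\sum_{i>m,\ \bx_i\in\hat S}
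\log\frac{(y_i-\vartheta^\T\bw_i)^2+L^{12}/n^2}{(y_i-\vartheta^\T\bw_i)^2+1/n^2},
\qquad
\hat\theta=\frac{\int\vartheta\exp\{M_n(\vartheta)\}\,d\vartheta}{\int\exp\{M_n(\vartheta)\}\,d\vartheta},
\end{equation}
where both integrals are over the ball $\|\vartheta-\check\theta\|\le L^5/n$.

A simpler estimator $\hat\theta_1$ omits Step 2: in \eqref{crit}, replace $\hat S$ by $\BB$ and $\gamma$ by $1$. It does not use $s$. The powers of $L$ above are chosen to simplify the proofs, and we make no claim about computing time or small samples.

\section{Asymptotic Theory}
We use the following regularity conditions.
\begin{itemize}
\item[(i)] The dimension $p\ge2$ is fixed, and $\Theta$ is compact with nonempty interior. The predictor has a positive, continuously differentiable density $f$ with $f(\bx)\le C\exp(-c\|\bx\|)$ and $\|\nabla\log f(\bx)\|\le C(1+\|\bx\|)$.
\item[(ii)] The noise has a symmetric, unimodal, absolutely continuous density $g$ with $\int(1+t^2)g'(t)^2/g(t)\,dt<\infty$.
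\item[(iii)] The function $\sigma_0$ is continuous, $s>1$, and there are $c_0,C_0>0$ such that, whenever $|\sigma_0(\bx)|\le c_0$, we have $\|\nabla\sigma_0(\bx)\|\ge c_0$ and the $C^s$ norm of $\sigma_0$ on the unit ball around $\bx$ is at most $C_0$. The vectors $\bw(\bz)$, $\bz\in Z=\{\sigma_0=0\}$, span $\real^d$.
\end{itemize}
The unknown scale function ranges over $\cS(r)=\{\sigma:\|\sigma-\sigma_0\|_{C^s(\real^p)}\le r\}$. The initial estimator already improves on the root-$n$ rate, even for zero sets that are flat or singular.

\begin{proposition}\label{pilot}
Assume (i) and (ii). For large $n$, each of the following bounds holds with probability at least $1-n^{-3}$, uniformly in $\theta\in\Theta$.
\begin{itemize}
\item[(a)] Under (iii), $\|\check\theta-\theta\|\le CL^4/n$, uniformly in $\sigma\in\cS(r_0)$ for some $r_0>0$.
\item[(b)] Instead of (iii), let $\sigma$ be a fixed continuously differentiable function with $\pr(|\sigma(\bx)|\le t)\le Ct\log(1/t)$ for $t\le1/2$. Let $E$ be the span of the $\bw(\bz)$ with $\sigma(\bz)=0$ and $\nabla\sigma(\bz)\ne0$. Then $\|\bP_E(\check\theta-\theta)\|\le CL^4/n$.
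\end{itemize}
\end{proposition}

To describe the limit, let $\nu$ be the measure on $Z$ with density $f/\|\nabla\sigma_0\|$ with respect to surface area. By (iii),
\begin{equation}\label{norm}
N(h)=2\pi^2g(0)\int_Z|h^\T\bw|\,d\nu
\end{equation}
is a norm on $\real^d$. Let $W$ be the continuous centered Gaussian field with $W(0)=0$ and $\ev\{W(h)-W(h')\}^2=N(h-h')$, and put
\[
\Lambda(h)=\exp\{W(h)-N(h)/2\},\qquad
\Xi=\frac{\int h\Lambda(h)\,dh}{\int\Lambda(h)\,dh},\qquad \bV=\ev[\Xi\,\Xi^\T].
\]
The proofs show that these objects exist and that $\bV$ is finite and positive definite.

\begin{theorem}\label{upper}
Assume (i)--(iii). Let the true parameters be any $\theta_n\in\Theta$ and $\sigma_n\in\cS(r_n)$, where $r_n\to0$. Then
\[
\frac{n}{\gamma\log n}(\hat\theta-\theta_n)\overset d\to\Xi,\qquad
\frac{n}{\log n}(\hat\theta_1-\theta_n)\overset d\to\Xi,
\]
and in both cases the second moment matrix converges to $\bV$.
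\end{theorem}

Our main result is that $\hat\theta$ cannot be improved.

\begin{theorem}\label{lower}
Assume (i)--(iii). For every interior point $\theta_0$ of $\Theta$, every $\bc\in\real^d$ and every $r>0$,
\[
\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^2\inf_{\tilde\theta}\
\sup_{\|\theta-\theta_0\|\le L^2/n,\ \sigma\in\cS(r)}
\ev_{\theta,\sigma}\{\bc^\T(\tilde\theta-\theta)\}^2\ \ge\ \gamma^2\,\bc^\T\bV\bc .
\]
The infimum is over all estimators, including those that know $f$, $g$, $\sigma_0$ and $\theta_0$.
\end{theorem}

\begin{corollary}\label{exact}
Assume (i)--(iii). Let $\mathcal R_n(r)$ be the minimax mean squared error for $\bc^\T\theta$ over $\Theta\times\cS(r)$. Then
\begin{equation}\label{mm}
\lim_{r\downarrow0}\liminf_{n\to\infty}\frac{n^2\mathcal R_n(r)}{\log^2n}
=\lim_{r\downarrow0}\limsup_{n\to\infty}\frac{n^2\mathcal R_n(r)}{\log^2n}
=\Big(\frac{p-1}{s+p-1}\Big)^2\bc^\T\bV\bc .
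\end{equation}
In particular, $\mathcal R_n(r)\asymp(\log n/n)^2$ for $\bc\ne0$ and every sufficiently small fixed $r$.
\end{corollary}

Taking $G=\Gamma$ shows that knowing the envelope does not remove the logarithm. If its orientation is unknown, it does not change the constant either.

\begin{corollary}\label{envelope}
Assume (i)--(iii) with $G=\bI_p$. Let $(\mu_0,\beta_0^\T)^\T$ be an interior point of $\Theta$ whose envelope under $f$ has dimension $u\ge1$. Allow the predictor density to be $f(O^\T\bx)$, with $O$ orthogonal and $\|O-\bI_p\|\le r$. Then \eqref{mm} holds for the minimax risk over those $\theta\in\Theta$, $\sigma\in\cS(r)$ and $O$ for which the envelope has dimension exactly $u$.
\end{corollary}

\begin{remark}
If $\sigma$ is known, the error can be made $O_p(1/n)$. Choose $d$ zeros at which the vectors $\bw$ are linearly independent. In a small fixed neighborhood of each, select the observation with the least $|\sigma(\bx_i)|$, which is $O_p(1/n)$, and interpolate these $d$ observations. The logarithm in Theorem \ref{lower} therefore comes from the unknown scale function. By Theorem \ref{upper}, ignoring its smoothness costs only the further factor $1/\gamma$.
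\end{remark}

\section{Examples}
\subsection{The role of the error distribution}
Multiplying $N$ by $k>0$ changes the law of $\Xi$ to that of $\Xi/k$. The minimax risk thus depends on the noise only through the factor $g(0)^{-2}$, which takes over the role of the Huber factor in ZCZ. Five of their six error distributions satisfy (ii), and Table \ref{tab} lists this factor for them. The sixth is bimodal and is not covered by our results.

\begin{table}[h]
\centering
\caption{The factor $g(0)^{-2}$ in the minimax risk.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\mathcal N(0,1)$ & $t_3$ & $0.9\,\mathcal N(0,1)+0.1\,\mathcal N(0,25)$ & Laplace & Cauchy\\ \midrule
6.28 & 7.40 & 7.42 & 4 & 9.87\\ \bottomrule
\end{tabular}
\end{table}

For $d=1$, $\Lambda$ is the likelihood ratio of the Brownian change-point problem. Rubin and Song (1995) proved that $\ev\,\Xi^2=16\zeta(3)$ when $N(h)=|h|$, where $\zeta$ is Riemann's function. For example, let $\bx$ and $e$ be standard normal and $\sigma_0(\bx)=x_1$. Then $N(h)=\pi|h|$, and the constant in \eqref{mm} for the location parameter is
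\[
\frac{16\zeta(3)}{\pi^2}\Big(\frac{p-1}{s+p-1}\Big)^2 .
\]

\subsection{The conditional heteroscedastic designs}
In ZCZ, $\bx$ is normal, $p=12$, and the columns of $\Gamma$ are proportional to the indicators of the odd and of the even coordinates.

For $\sigma=x_1+x_{12}$, Proposition \ref{pilot}(b) shows that $\check\theta$ estimates $\mu$, $\beta_2,\dots,\beta_{11}$ and $\beta_1-\beta_{12}$ with error $O_p(L^4/n)$, without using the envelope. Condition (iii) holds with $G=\Gamma$, because $x_1+x_{12}$ is not a linear function of $\Gamma^\T\bx$. So Corollary \ref{exact} gives the exact local minimax risk for this design when the envelope is known. With $G=\bI_p$ the spanning condition fails in one direction. It holds for curved zero sets, such as those of $x_1+x_{12}+\sin x_2$ and $\|\bx\|^2-1$.

For $\sigma=x_1x_{12}$, Proposition \ref{pilot}(b) applies with $E=\real^{13}$, so every coefficient is estimated with error $O_p(L^4/n)$. The gradient vanishes where the two hyperplanes meet, so (iii) fails, and we do not claim an exact rate for this design.

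\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
We take $n$ large throughout. We use the relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets of fixed VC dimension and the empirical measure $\pr_k$ of $k\le n$ observations, with probability at least $1-n^{-3}$,
\begin{equation}\label{vc}
|\pr_k(A)-\pr(A)|\le C\big\{\sqrt{\pr(A)L/k}+L/k\big\}\quad\text{for all $A$ in the class.}
\end{equation}
Our classes are defined by a bounded number of polynomial inequalities of bounded degree, so their VC dimensions are bounded.

Let $c_1=c_0/2$. For $|v|\le c_1$, let $\nu_{\sigma,v}$ be the measure on $\{\sigma=v\}$ with density $f/\|\nabla\sigma\|$ with respect to surface area. By the coarea formula, $f(\bx)\,d\bx=d\nu_{\sigma,v}\,dv$ on $\{|\sigma|\le c_1\}$.

\begin{lemma}\label{geom}
Under (i) and (iii), the following hold uniformly over $\sigma\in\cS(r_0)$ for small $r_0$.
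\begin{itemize}
\item[(a)] For $0<t\le1/2$,
\[
\pr(|\sigma|\le t)\le Ct,\qquad \ev\min(1,t^2/\sigma^2)\le Ct,\qquad \ev\min(1,t/|\sigma|)\le Ct\log(1/t),
\]
where $\sigma=\sigma(\bx)$. Restricting the integration to a cube of side $\ell\le1$ multiplies each bound by $\ell^{p-1}$.
\item[(b)] $\int(1+\|\bx\|)^2d\nu_{\sigma,v}\le C$. If $\|\sigma_n-\sigma_0\|_{C^s}\to0$ and $v_n\to0$, then $\int\phi_n\,d\nu_{\sigma_n,v_n}\to\int\phi\,d\nu$ whenever $|\phi_n|\le C(1+\|\bx\|)^{3/2}$ and $\phi_n$ converges locally uniformly to a continuous $\phi$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{geom}]
Around each point with $|\sigma|\le c_1$ there is a ball of fixed radius on which one partial derivative of $\sigma$ is bounded away from zero. By the implicit function theorem, the level sets there are graphs with bounded $C^s$ norm, and they depend continuously in $C^1$ on $(\sigma,v)$. Integrating along that coordinate, the volume of $\{|\sigma|\le t\}$ in a cube of side $\ell$ is at most $C\ell^{p-1}t$ for $t\le c_1$. For $t>c_1$ this bound is trivial. Summing over unit cubes with the exponential bound on $f$ gives the first inequality in (a), and integration over $t$ gives the other two. The level sets have bounded area in each unit cube, which gives the moment bound in (b). Convergence of the graphs and this moment bound give the last assertion.
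\end{proof}

\begin{proof}[Proof of Proposition \ref{pilot}]
Let $\tau=L^4/n$ and $\Pi(\vartheta)=\pr(|y-\vartheta^\T\bw|\le\tau)$. Since $g\le g(0)$, we have $\Pi(\vartheta)\le\ev\min(1,C\tau/|\sigma|)\le C\tau L^2$ in both cases. By \eqref{vc},
\[
\Pi(\theta)-\Pi(\check\theta)\le CL^{7/2}/n=o(\tau).
\]
Write $k=\vartheta-\theta$, and take $E=\real^d$ in case (a). It suffices to show that $\|\bP_Ek\|>C\tau$ implies $\Pi(\theta)-\Pi(\vartheta)\ge c\tau$.

By symmetry and unimodality, $\pr(|\epsilon|\le\tau\,|\,\bx)-\pr(|\epsilon-k^\T\bw|\le\tau\,|\,\bx)\ge0$ for every $\bx$. Choose $t_0$ with $\pr(|e|\le t_0)\ge3/4$. The difference is at least $1/2$ when
\begin{equation}\label{gap}
|\sigma(\bx)|\le\tau/t_0\quad\text{and}\quad|k^\T\bw(\bx)|>2\tau .
\end{equation}
Choose zeros $\bz_j$ with nonzero gradient, of $\sigma_0$ in case (a) and of $\sigma$ in case (b), such that the $\bw(\bz_j)$ form a basis of $E$. For some $j$, $|k^\T\bw(\bz_j)|\ge2c\|\bP_Ek\|$. Hence $|k^\T\bw(\bz)|\ge c\|\bP_Ek\|$ for all zeros $\bz$ of $\sigma$ in a small fixed ball around $\bz_j$, because $\bw(\bz)\in E$. In the concentric ball of half the radius, the set $\{|\sigma|\le\tau/t_0\}$ has probability at least $c\tau$, and each of its points is within $C\tau$ of such a zero. In case (a) this holds uniformly once $r_0$ is small. Since $\|k\|$ is bounded, \eqref{gap} holds on this set when $\|\bP_Ek\|>C\tau$.
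\end{proof}

Theorem \ref{upper} rests on the next two lemmas.

\begin{lemma}\label{strip}
Under (i)--(iii), uniformly over $\Theta\times\cS(r_0)$, with probability at least $1-n^{-3}$,
\begin{equation}\label{sandwich}
\BB\cap\{|\sigma|\le\lambda\}\ \subset\ \hat S\ \subset\ \BB\cap\{|\sigma|\le L^{s+2}\lambda\}.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{strip}]
A tube has volume $2^pL^5/n$ and diameter $O(Lb)$. By (i), on each tube $f\ge c\exp(-CR^2)=L^{-o(1)}$ and $\sup f/\inf f=1+o(1)$. Thus $m\pr(\bx\in\cT)\ge L^3$. By \eqref{vc}, uniformly in $\cT$ and $\vartheta$, the fraction used in Step 2 equals $\pr(|y-\vartheta^\T\bw|\le L\lambda\,|\,\bx\in\cT)+o(1)$.

Suppose $\bx_0\in\BB$ and $|\sigma(\bx_0)|\le\lambda$. Write the level set through $\bx_0$ locally as a graph, and let $Q$ be its Taylor polynomial. On the resulting tube $|\sigma|\le C\lambda$. For $\vartheta=\theta$ the conditional probability is at least $\pr(|e|\le L/C)\to1$, so the tube is accepted.

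Conversely, let $\cT$ be accepted. For every $\vartheta$, the conditional probability given $\bx$ is at most $2g(0)L\lambda/|\sigma(\bx)|$. Hence $|\sigma|\le CL\lambda$ on at least a fifth of the volume of $\cT$. In particular, the smoothness bound in (iii) applies near $\cT$. Let $F(v_{-k})$ be the value of $\sigma(\bx_0+v)$ at $v_k=Q(v_{-k})$. Then $|F|\le CL\lambda$ on at least a fifth of $[-b,b]^{p-1}$. By the chain rule, $F$ is within $CL^{s+1}b^s$ of its Taylor polynomial of degree less than $s$ on this cube. A polynomial of bounded degree that is at most $t$ in absolute value on a fifth of a cube is at most $Ct$ on the whole cube (Brudnyi and Ganzburg, 1973). Therefore $|\sigma(\bx_0)|=|F(0)|\le CL^{s+1}\lambda$.
\end{proof}

\begin{lemma}\label{process}
In the setting of Theorem \ref{upper}, condition on the first $m$ observations and assume \eqref{sandwich}. Let $T_n(h)=M_n(\theta_n+\delta h)-M_n(\theta_n)$, $\bar T_n=T_n-\ev T_n$ and $H_n=2L^4/\gamma$.
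\begin{itemize}
\item[(a)] $|\ev T_n(h)|\le C\|h\|$ for $\|h\|\le H_n$. For each $t>0$, $\ev T_n(h)=-\{1+o(1)\}N(h)/2$ uniformly on $t\le\|h\|\le H_n$.
\item[(b)] $\ev|\bar T_n(h)-\bar T_n(h')|^k\le C_k\|h-h'\|^{k/2}$ for all $h,h'$ and $k\ge2$. Moreover, $\bar T_n$ converges weakly to $W$, uniformly on compact sets.
\end{itemize}
The same conclusions hold for the criterion of $\hat\theta_1$, with $\gamma$ replaced by $1$ everywhere.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{process}]
Put $A=1/(\gamma L)$, $B=L^5/\gamma$ and $\chi(\omega)=\exp(-A\omega)-\exp(-B\omega)\in[0,1]$. Define
\[
K(t)=\frac12\log\frac{t^2+B^2}{t^2+A^2}=\int_0^\infty\cos(t\omega)\frac{\chi(\omega)}\omega\,d\omega .
\]
Then
\[
T_n(h)=\frac1{\gamma L}\sum_{i>m}1_{\hat S}(\bx_i)\{K(\epsilon_i/\delta-h^\T\bw_i)-K(\epsilon_i/\delta)\}.
\]

(a) Let $\hat g$ be the characteristic function of $e$. By (ii), $g$ and $g'$ are square integrable. So $\hat g(\omega)$ and $\omega\hat g(\omega)$ are square integrable, $\hat g$ is integrable, and $\int\hat g=2\pi g(0)$. Write $\bar h=h/\|h\|$. Apply the coarea formula at the levels $\sigma_n=\delta\|h\|v$, and use $n\delta=\gamma L$. This gives
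\begin{equation}\label{drift}
-\frac{\ev T_n(h)}{\|h\|}=\frac{n-m}n\int dv\int_{\hat S}D(v,\bar h^\T\bw)\,d\nu_{\sigma_n,\delta\|h\|v},
\end{equation}
where
\[
D(v,a)=\int_0^\infty\hat g(v\omega)(1-\cos a\omega)\frac{\chi(\omega/\|h\|)}\omega\,d\omega .
\]
Two applications of the Cauchy--Schwarz inequality, one with $\hat g$ and one with $\omega\hat g$, give
\begin{equation}\label{dom}
|D(v,a)|\le C\min\{|a/v|^{1/2},|a/v|^{3/2}\}.
\end{equation}
By Lemma \ref{geom}(b), the inner integral in \eqref{drift} is bounded by the integrable function $C\min(|v|^{-1/2},|v|^{-3/2})$. This proves the first claim.

For the second, take any sequence with $t\le\|h_n\|\le H_n$ and $\bar h_n\to\bar h$. Then $\chi(\omega/\|h_n\|)\to1$ for each $\omega>0$. For fixed $v\ne0$, $D(v,a)$ therefore converges locally uniformly in $a$. Also $\delta\|h_n\||v|\le\lambda$ eventually, so $\hat S$ agrees with $\BB$ on that level set. By Lemma \ref{geom}(b) and dominated convergence, \eqref{drift} tends to
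\[
\int_Z\int_\real\int_0^\infty\hat g(v\omega)\frac{1-\cos(\omega\bar h^\T\bw)}\omega\,d\omega\,dv\,d\nu
=2\pi g(0)\int_Z\frac\pi2|\bar h^\T\bw|\,d\nu=\frac{N(\bar h)}2 .
\]

(b) Write $a=h^\T\bw$, $a'=h'^\T\bw$ and $\Delta(t)=K(t-a)-K(t-a')$. Since $|K'|\le L/2$ and $0\le K\le6\log L$,
\begin{equation}\label{supD}
\sup_t\Delta(t)^2\le3L\log L\,|a-a'| .
\end{equation}
As $\|\bw\|\le CR$ on $\hat S$, every summand of $T_n(h)-T_n(h')$ is $o(1)\|h-h'\|^{1/2}$, uniformly. By Plancherel's identity,
\begin{equation}\label{planch}
\int\Delta^2=2\pi\int_0^\infty\{1-\cos((a-a')\omega)\}\frac{\chi(\omega)^2}{\omega^2}\,d\omega\le\pi^2|a-a'| .
\end{equation}
The same identity shows that $\Delta$ converges in $L^2$, locally uniformly in $(a,a')$, to $\log|(t-a')/(t-a)|$, and that this limit has squared norm $\pi^2|a-a'|$. Consequently
\[
|v|\,\ev\Delta(ve)^2=\int g(t/v)\Delta(t)^2dt
\]
is at most $\pi^2g(0)|a-a'|$, and it converges to this value uniformly in $|v|\ge L$ and locally uniformly in $(a,a')$.

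The sum of the second moments of the summands is
\[
\frac{n-m}{n\gamma L}\int dv\int_{\hat S}\ev\Delta(ve)^2\,d\nu_{\sigma_n,\delta v}.
\]
By \eqref{supD}, the range $|v|\le L^{-2}$ contributes $o(1)\|h-h'\|$. By \eqref{planch}, the ranges $L^{-2}<|v|<L$ and $\lambda/\delta<|v|\le L^{s+2}\lambda/\delta$ contribute $O(\log L/L)\|h-h'\|$. On the remaining range $L\le|v|\le\lambda/\delta$ we have $\int dv/|v|=\{2\gamma+o(1)\}L$. Hence the sum is at most $C\|h-h'\|$ and, for fixed $h,h'$, tends to $N(h-h')$.

Rosenthal's inequality now gives the moment bound. By (a), the squared means of the summands add up to $O(1/n)$ for fixed $h,h'$. Lindeberg's theorem gives convergence of finite-dimensional distributions, and Kolmogorov's criterion gives tightness.

For $\hat\theta_1$, use the same argument on $\{|\sigma_n|\le c_1\}$ with $\lambda$ replaced by $1/L$. The region $\{|\sigma_n|>c_1\}$ adds at most $C(n/L)(\delta R\|h\|)^{3/2}=o(\|h\|)$ to the mean, by \eqref{dom}. It adds at most $C(n/L^2)\delta R\|h-h'\|=o(\|h-h'\|)$ to the second moments, by \eqref{planch}.
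\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Condition as in Lemma \ref{process}. Kolmogorov's chaining bound and rescaling give $\ev\sup_{\|h\|\le t}|\bar T_n(h)|^k\le C_kt^{k/2}$ for large $k$. Summing over dyadic $t$, all moments of
\[
Y_n=\sup_h|\bar T_n(h)|/(1+\|h\|)^{3/4}
\]
are bounded in $n$. The same holds for $W$. By Lemma \ref{process}(a),
\begin{equation}\label{tail}
T_n(h)\le C-c\|h\|+Y_n(1+\|h\|)^{3/4}\quad(\|h\|\le H_n),
\end{equation}
and $T_n\ge-C-2Y_n$ on the unit ball.

On the event of Proposition \ref{pilot}(a), $\hat h=(\hat\theta-\theta_n)/\delta$ equals $\int h\exp(T_n)/\int\exp(T_n)$, taken over a domain that lies between the balls of radii $H_n/4$ and $H_n$ about zero. By \eqref{tail} the tails of these integrals are uniformly negligible in probability, so Lemma \ref{process} gives $\hat h\overset d\to\Xi$.

Let $t=C'(1+Y_n)^4$ with $C'$ large. Then $T_n(h)\le-c\|h\|/2$ for $t<\|h\|\le H_n$, and
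\[
\|\hat h\|\le t+C\exp(2Y_n)\int_{\|h\|>t}\|h\|\exp(-c\|h\|/2)\,dh\le C(1+Y_n)^4 .
\]
This gives uniform integrability of $\|\hat h\|^2$ on the good events. Since $\hat\theta$ is bounded, the exceptional events in Proposition \ref{pilot} and Lemma \ref{strip} add $O(\delta^{-2}n^{-3})=o(1)$ to the second moment. The proof for $\hat\theta_1$ is the same.
\end{proof}

To prove Theorem \ref{lower} we put a prior on $\sigma$. Let
\[
\varepsilon=\exp(-\sqrt L),\qquad \ell=n^{-1/(s+p-1)},\qquad \kappa=\varepsilon\ell^s,\qquad
\varphi(v)=\prod_{k=1}^p\{v_k(1-v_k)\}_+^{\lceil s\rceil+1}.
\]
Let $U$ be uniform on $[0,1]^p$, let $\xi_j$ ($j\in\mathbb Z^p$) be uniform on $[-1,1]$, all independent, and set
\begin{equation}\label{prior}
\sigma(\bx)=\sigma_0(\bx)+\kappa\sum_j\xi_j\,\varphi(\bx/\ell-U-j).
\end{equation}
The bumps are supported on cubes of side $\ell$ with disjoint interiors, which we call cells. Every realization lies in $\cS(C\varepsilon)$. Let $\bar P_h$ be the law of the sample when $\theta=\theta_0+\delta h$ and $\sigma$ is drawn from \eqref{prior}. Note that $\varepsilon=n^{-o(1)}$, while $\varepsilon^cL^C\to0$ for all $c,C$.

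Write $g_v$ for the density of $ve$, and $q^\alpha=q(\cdot-\alpha)$ for any density $q$. Condition (ii) gives
\begin{gather}
H^2(g_v^\alpha,g_v)\le C\min(1,\alpha^2/v^2),\qquad
H^2(g_{v'},g_v)\le C\min\{1,(v'-v)^2/v^2\},\label{h1}\\
\int_{|t|>\tau}\big(\sqrt{g_v^\alpha}-\sqrt{g_v}\big)^2
\le\frac{\alpha^2}{4v^2}\int_{|t|>\tau/(2|v|)}\frac{g'^2}g
\le\frac{C\alpha^2}{v^2+\tau^2}\qquad(|\alpha|\le\tau/2).\label{h2}
\end{gather}

\begin{lemma}\label{peak}
Let $q$ be the density of $\xi e$, with $\xi$ uniform on $[-1,1]$ and independent of $e$. As $\alpha\to0$,
\[
H^2(q^\alpha,q)\le\{1+o(1)\}\frac{\pi^2g(0)}4\,\frac{|\alpha|}{\log(1/|\alpha|)} .
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{peak}]
We have $q(t)=\int_{|t|}^\infty g(v)v^{-1}dv$. Hence $q(t)\sim g(0)\log(1/|t|)$ as $t\to0$, and $|q(t-\alpha)-q(t)|\le g(0)\big|\log|1-\alpha/t|\big|$. Let $l=\log(1/|\alpha|)$. On $|t|\le|\alpha|l^2$, both densities are at least $\{1-o(1)\}g(0)l$. Since $\int\log^2|1-\alpha/t|\,dt=\pi^2|\alpha|$, this range contributes at most the stated bound. By convexity and \eqref{h2}, the rest contributes at most $C\alpha^2\,\ev(\xi^2+\alpha^2l^4)^{-1}\le C|\alpha|/l^2$.
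\end{proof}

\begin{lemma}\label{affinity}
For fixed $h$, the affinity of $\bar P_h$ and $\bar P_0$ is at least $\exp\{-N(h)/8\}-o(1)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{affinity}]
\emph{Reduction to cells.} Replace the sample by a Poisson sample of mean size $n'=n+n^{2/3}$, and delete the points with $\|\bx\|>L^2$. With probability tending to one, nothing is deleted and at least $n$ points remain. Passing to a subsample cannot decrease the affinity, so it suffices to treat this experiment. Now $a=h^\T\bw$ satisfies $|a|\le CL^2$.

Given $U$, the cells are independent under both mixtures. Let $H_j$ be the Hellinger distance between the two laws in cell $j$. By convexity, \eqref{h1} and Lemma \ref{geom}(a),
\[
\max_jH_j^2\le Cn\ell^{p-1}\delta L^2\to0 .
\]
The affinity given $U$ is therefore $\exp[-\{1/2+o(1)\}\sum_jH_j^2]$. By concavity of the affinity and Jensen's inequality, it is enough to prove
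\begin{equation}\label{goal}
\ev_U\sum_jH_j^2\le N(h)/4+o(1).
\end{equation}

\emph{Averaging the scale within a cell.} Fix $U$. Given $\xi_j=\xi$, the points $(\bx,t)$ in cell $j$, where $t=y-\theta_0^\T\bw$, form a Poisson process with intensity $n'f(\bx)g_{\sigma(\bx)}(t-\delta a)$. Let $\tau=L^7/n$. Call a point inner if $|t|\le\tau$, and outer otherwise. Let $I_{h,\xi}$ and $J_{h,\xi}$ be the laws of these two independent parts. Let $\mu_{h,\xi}$ be the inner intensity, $m_{h,\xi}$ its mass, and $m_\xi=m_{h,\xi}+m_{0,\xi}$. Since $g$ is bounded, Lemma \ref{geom}(a) gives
\begin{equation}\label{mass}
\max_{j}\sup_\xi m_\xi\le C\ell^{p-1}L^8,\qquad \sum_j\ev_\xi m_\xi\le CL^8 .
\end{equation}
The Hellinger distance between two Poisson processes is at most that between their intensities. Thus \eqref{h1}, \eqref{h2} and Lemma \ref{geom}(a) give
\begin{gather}
H^2(J_{0,\xi},J_{0,0})\le Cn\ell^{p-1}\kappa=C\varepsilon,\label{out1}\\
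\sum_j\ev_\xi H^2(J_{h,\xi},J_{0,\xi})\le Cn\delta^2L^4/\tau=O(1/L).\label{out2}
\end{gather}
By \eqref{out2} and convexity, we may replace the law in each cell by $F_h=\ev_\xi[I_{h,\xi}\otimes J_{0,\xi}]$, at a total squared Hellinger cost $o(1)$.

We split $H^2(F_h,F_0)$ according to the number of inner points. By convexity, configurations with no inner point contribute at most
\[
\ev_\xi\{\exp(-m_{h,\xi}/2)-\exp(-m_{0,\xi}/2)\}^2\le\ev_\xi m_\xi^2 .
\]
Those with two or more contribute at most their total probability under $F_h$ and $F_0$, which is also at most $\ev_\xi m_\xi^2$. On configurations with exactly one inner point, $F_h$ equals $\ev_\xi[\exp(-m_{h,\xi})\mu_{h,\xi}\otimes J_{0,\xi}]$. By \eqref{out1}, the $L^1$ distance of this measure from $(\ev_\xi\mu_{h,\xi})\otimes J_{0,0}$ is at most
\[
\ev_\xi[m_\xi(m_\xi+C\sqrt\varepsilon)].
\]
The same bound holds for $F_0$. By \eqref{mass}, all these errors sum over the cells to $o(1)$, uniformly in $U$. Since $H^2$ is at most the $L^1$ distance, the triangle and Minkowski inequalities give
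\begin{equation}\label{reduce}
\Big(\sum_jH_j^2\Big)^{1/2}\le\mathcal H^{1/2}+o(1),\qquad
\mathcal H=n'\int_{\|\bx\|\le L^2}H^2(\bar g_\bx^{\,\delta a},\bar g_\bx)f(\bx)\,d\bx ,
\end{equation}
where $\bar g_\bx=\ev_\xi\, g_{\sigma(\bx)}$.

\emph{The constant.} After averaging over $U$ we can write $\sigma(\bx)=\sigma_0(\bx)+\kappa\varphi(V)\xi$, where $\bx,V,\xi$ are independent and $V$ is uniform on $[0,1]^p$. Let $\rho=\varepsilon\kappa$, so that $n\rho=n^{\gamma-o(1)}$, and define
\[
\mathcal E=\{|\sigma_0(\bx)|\le\kappa\varphi(V)-\rho,\ \ |\sigma(\bx)|\le\rho\}.
\]
Given $\bx$, $V$ and $\mathcal E$, the scale $\sigma(\bx)$ is uniform on $[-\rho,\rho]$. Split the mixture $\bar g_\bx$ over $\mathcal E$ and its complement. Apply convexity, then Lemma \ref{peak} with $\alpha=\delta a/\rho$ on $\mathcal E$, and \eqref{h1} off $\mathcal E$. Because $\log(1/|\alpha|)\ge\{\gamma-o(1)\}L$ and $n\delta=\gamma L$, we obtain
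\[
\ev_U\mathcal H\le\{1+o(1)\}\frac{\pi^2g(0)}{4\rho}\ev\big[|a|1\{|\sigma(\bx)|\le\rho\}\big]
+Cn\,\ev\Big[1_{\mathcal E^c}\min\Big\{1,\frac{\delta^2L^4}{\sigma(\bx)^2}\Big\}\Big].
\]
Given $(V,\xi)$, the function $\sigma$ is $\sigma_0$ plus a constant of size at most $\kappa$, so Lemma \ref{geom} applies. The first expectation is $2\rho\{\int|a|\,d\nu+o(1)\}$. Hence the first term tends to $N(h)/4$.

On $\mathcal E^c$, either $|\sigma(\bx)|>\rho$ or $\varphi(V)(1-|\xi|)<2\varepsilon$. The former event contributes at most $Cn\delta^2L^4/\rho\to0$. The latter is independent of $\bx$ and has probability at most $C\varepsilon^c$, so it contributes at most $Cn\delta L^2\varepsilon^c\to0$. Together with \eqref{reduce}, this proves \eqref{goal}.
\end{proof}

The criterion $M_n$ already separates $\bar P_h$ from $\bar P_0$ as well as Lemma \ref{affinity} permits. The next lemma deduces that it approximates their log likelihood ratio.

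\begin{lemma}\label{lr}
Let $\Lambda_n(h)$ be the density of the absolutely continuous part of $\bar P_h$ with respect to $\bar P_0$. Under $\bar P_0$, the finite-dimensional distributions of $\Lambda_n$ converge to those of $\Lambda$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lr}]
Fix $h$, put $v=N(h)$, and consider the statistic $T_n(h)=M_n(\theta_0+\delta h)-M_n(\theta_0)$. Lemmas \ref{strip} and \ref{process} hold along every sequence in $\cS(C\varepsilon)$, so their limits hold under the mixtures. Thus $T_n(h)$ converges to $\mathcal N(-v/2,v)$ under $\bar P_0$. Applying the lemmas at the true value $\theta_0+\delta h$ with argument $-h$ shows that it converges to $\mathcal N(v/2,v)$ under $\bar P_h$.

Let $(X,T)$ be any subsequential weak limit of $(\Lambda_n(h),T_n(h))$ under $\bar P_0$. For bounded continuous $\phi\ge0$, Fatou's lemma gives
\[
\ev[X\phi(T)]\le\lim_n\int\phi(T_n(h))\,d\bar P_h=\ev[\exp(T)\phi(T)].
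\]
So $\ev[X|T]\le\exp(T)$, and hence $\ev[\sqrt X\,|T]\le\exp(T/2)$. On the other hand, $\sqrt{\Lambda_n(h)}$ is bounded in $L^2$, so Lemma \ref{affinity} gives
\[
\ev\sqrt X\ge\exp(-v/8)=\ev\exp(T/2).
\]
It follows that $\ev[\sqrt X\,|T]=\exp(T/2)$ and $\mathrm{var}(\sqrt X\,|T)=0$. Thus $X=\exp(T)$. We conclude that $\Lambda_n(h)-\exp\{T_n(h)\}\to0$ in probability for each $h$, and Lemma \ref{process} gives the joint convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\mathcal B_t$ be the ball of radius $t$ about zero in $\real^d$, and let $\mathcal G\subset\mathcal B_t$ be finite. For large $n$, the maximum risk of any estimator, divided by $\delta^2$, is at least the Bayes risk for $\bc^\T h$ when $h$ is uniform on $\mathcal G$ and $\sigma$ follows \eqref{prior}. This Bayes risk is at least
\[
\int\min_{z\in\real}\frac1{|\mathcal G|}\sum_{h\in\mathcal G}(z-\bc^\T h)^2\Lambda_n(h)\,d\bar P_0 .
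\]
Let $n\to\infty$ using Lemma \ref{lr}, and then let $\mathcal G$ run through finer and finer grids. Two applications of Fatou's lemma give the lower bound
\begin{equation}\label{bayes}
\frac1{\mathrm{vol}(\mathcal B_t)}\int_{\mathcal B_t}\ev\big[\Lambda(h)\{\bc^\T(\Xi_{\mathcal B_t}-h)\}^2\big]\,dh,
\qquad \Xi_A=\frac{\int_Ak\Lambda(k)\,dk}{\int_A\Lambda(k)\,dk}.
\end{equation}
Under the probability measure $\Lambda(h)\,d\pr$, the field $W(k)$ keeps its covariance and has mean $\{N(k)+N(h)-N(k-h)\}/2$. Hence, under this measure, $\Lambda(h+\cdot)/\Lambda(h)$ has the original law of $\Lambda$. The integrand in \eqref{bayes} therefore equals $\ev(\bc^\T\Xi_{\mathcal B_t-h})^2$. Substitute $h=tv$. For $\|v\|<1$, the set $\mathcal B_t-tv$ contains $\mathcal B_{t(1-\|v\|)}$, so $\Xi_{\mathcal B_t-tv}\to\Xi$ almost surely as $t\to\infty$. By Fatou's lemma, the lower limit of \eqref{bayes} is at least $\bc^\T\bV\bc$. This proves the theorem.

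The same change of measure shows that $\bV$ is positive definite. Under the equivalent measure $\Lambda(\bc)\,d\pr$, the vector $\Xi$ has the original law of $\bc+\Xi$. So $\bc^\T\Xi=0$ almost surely would force $\|\bc\|^2=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
The lower bound is Theorem \ref{lower}. If the upper bound failed, a diagonal argument would give a subsequence with $r_n\to0$, $\theta_n\in\Theta$ and $\sigma_n\in\cS(r_n)$ along which the risk of $\hat\theta$ contradicts Theorem \ref{upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{envelope}]
The densities $f_O(\bx)=f(O^\T\bx)$ satisfy (i) with common constants, and they converge locally uniformly to $f$ as $O\to\bI_p$. Lemma \ref{geom} and the proof of Theorem \ref{upper} therefore remain valid along any sequence $O_n\to\bI_p$. This gives the upper bound.

For the lower bound, let $\beta_h$ be the slope part of $\theta_0+\delta h$. Since $u\ge1$, we have $\beta_0\ne0$. There is a rotation $O_h$ with $O_0=\bI_p$ and $\|O_h-\bI_p\|=O(\delta)$ such that $\beta_h$ is a positive multiple of $O_h\beta_0$. Under $f_{O_h}$ the covariance matrix is $O_h\Sigma_xO_h^\T$. The envelope of $\beta_h$ is then a rotation of that of $\beta_0$, and it has dimension $u$.

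Use this design with $\theta_0+\delta h$ in the proof of Theorem \ref{lower}. The likelihood ratio $\Lambda_n(h)$ is multiplied by $\prod_{i\le n}f_{O_h}(\bx_i)/f(\bx_i)$. By (i), the Fisher information for rotations is finite, so $nH^2(f_{O_h},f)=O(n\delta^2)\to0$. The extra factor tends to one in probability. Lemma \ref{lr} and the rest of the proof are unchanged.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. \emph{Conference on Learning Theory}. arXiv:2306.14288.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\item Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 345--356.
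\item Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. \emph{Ann. Statist.} 10, 1224--1233.
\item Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. \emph{J. Econometrics} 115, 293--346.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. \emph{J. R. Stat. Soc. B} 75, 851--877.
\item Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist. Sinica} 20, 927--960.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
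\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Korostelev, A. P. and Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
\item Lee, M.-J. (1989). Mode regression. \emph{J. Econometrics} 42, 337--349.
\item Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica} 55, 875--891.
\item Rubin, H. and Song, K.-S. (1995). Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. \emph{Ann. Statist.} 23, 732--739.
\item Sarantsev, A. (2026). Fast convergence for weighted least squares estimates. arXiv:2605.00198.
\item Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\item Zhou, L., Cook, R. D. and Zou, H. (2020). Enveloped Huber regression. arXiv:2011.00119. Published in \emph{J. Amer. Statist. Assoc.} 119 (2024), 2722--2732. Numbering and designs refer to the arXiv version.
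\end{list}

\end{document}
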